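\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newenvironment{stmt}[1]{\head{#1}\itshape}{\par\medskip}
\title{Classes of ODE solutions: sharp covering numbers, minimax rates for every degree of smoothness, and the true size of the curse of smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the solutions of $y'=f(y)$ and $y'=f(x,y)$ when the derivatives of $f$ up to order $\beta+1$ are bounded by $1$. Zhu and Mirzaei gave upper bounds on the size of these classes and on the error of least squares fitting, and these bounds deteriorate quickly with $\beta$. We determine both quantities up to constants that do not depend on $\beta\in\{0,1,\dots,\infty\}$. With $r=\beta+2$ and $L=\log(1/\delta)$, we prove that: (1) the $\delta$-entropy has order $(r\wedge L)\delta^{-1/r}+L^2/\log L$ for autonomous equations and $(r\wedge L)\delta^{-1/r}+L^2$ for nonautonomous ones; (2) the minimax risks have orders $n^{-2r/(2r+1)}+\frac{\log n}{n\log\log n}$ and $n^{-2r/(2r+1)}+\frac{\log n}{n}$, respectively, and least squares attains them; (3) the classical rate therefore sets in at $n=(cr)^{2r+1}$ in the first case and at $n=(cr\log r)^{2r+1}$ in the second. The sufficient sample size given earlier was $(\beta^2\log\beta)^{2r+1}$.
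\end{abstract}

\section{Introduction}

A trajectory of an ordinary differential equation (ODE) is usually seen through noisy measurements
\begin{equation}\label{model}
Y_i=y(x_i)+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
Prior knowledge, on the other hand, concerns the equation. Suppose that $y'=f(y)$ or $y'=f(x,y)$, and that the derivatives of $f$ up to order $\beta+1$ are bounded by $1$. Then $y$ has $r=\beta+2$ bounded derivatives, and one expects the mean squared error $n^{-2r/(2r+1)}$.

Zhu and Mirzaei \cite{ZM} pointed out a difficulty: $|y^{(k+1)}|$ can be as large as $k!$. They enclosed the solutions in classes defined by factorial bounds on the derivatives and estimated covering numbers. Their main statistical result \cite[Theorem 3.3]{ZM} states that least squares reaches the expected rate, with a constant free of $\beta$, once $n\gtrsim(\beta^2\log\beta)^{2r+1}$. They called such a requirement a curse of smoothness. Their lower bounds use only the equations $y'=f(x)$, and they asked whether their covering bounds can be attained.

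Zhu \cite{Zhu} later found the minimax rate at all sample sizes for the standard class, in which the derivatives of $y$ itself are bounded by a common constant. There the threshold is $r^{2r+1}$. Appendix A of \cite{Zhu} also revisits the classes with factorial bounds. These contain the solution classes, so lower bounds for them do not transfer, and we shall see that they are too large to give sharp upper bounds. Three questions about the solution classes themselves remain.
\begin{itemize}
\item \textbf{\textit{(Question 1)}} \textit{What do the factorials cost when a solution is approximated?}
\item \textbf{\textit{(Question 2)}} \textit{What is the order of the covering numbers, jointly in $\beta$ and the accuracy?}
\item \textbf{\textit{(Question 3)}} \textit{What is the minimax risk, jointly in $\beta$ and $n$? Are ODE solutions really harder to recover than standard smooth functions?}
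\end{itemize}
We answer them as follows, with constants independent of $\beta$.
\begin{itemize}
\item \textbf{\textit{(Theorem 2.1)}} \textit{Polynomials of degree $m$ approximate every solution within $(C/m)^r+Ce^{-cm}$. No factorial multiplies $m^{-r}$.}
\item \textbf{\textit{(Theorem 3.1)}} \textit{With $L=\log(1/\delta)$, the $\delta$-entropy has the order of $(r\wedge L)\delta^{-1/r}$ plus $L^2/\log L$ for $y'=f(y)$, and plus $L^2$ for $y'=f(x,y)$.}
\item \textbf{\textit{(Theorem 3.2, Corollary 3.1)}} \textit{The minimax risk has the order of $n^{-2r/(2r+1)}$ plus $\frac{\log n}{n\log\log n}$ for $y'=f(y)$, and plus $\frac{\log n}{n}$ for $y'=f(x,y)$. Least squares attains both. Sample sizes $(cr)^{2r+1}$ and $(cr\log r)^{2r+1}$, respectively, are necessary and sufficient for the classical rate.}
\end{itemize}
Thus autonomous equations carry no curse beyond that of the standard class. Nonautonomous equations do, but the sample size they need is smaller than the one in \cite{ZM} by a factor of about $\beta^{2\beta+5}$.

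Other recent work has a different target. Sch\"otz and Siebel \cite{SS} prove lower bounds for estimating $f$. Pan and B\"olcskei \cite{PB} bound the entropy of classes of equations under the Hausdorff distance between their solution sets. Both keep the smoothness fixed.

\section{A general bound on polynomial approximation}

\head{General notation.} As in \cite[Section 3.2]{ZM}, fix $C_0,b>0$ and put $\alpha=1\wedge b$, $\overline C=C_0+b$ and $\Xi=[0,1]\times[-\overline C,\overline C]$. The constants $c,C$, those implied by $\lesssim,\gtrsim,\asymp,O(\cdot)$, and the meaning of ``large'' and ``small'' depend only on $C_0$ and $b$. We write $|h|_\infty$ for the supremum norm, taken on $[0,\alpha]$ for functions of $x$, and $\dist$ for the corresponding distance. We put $|h|_n^2=\frac1n\sum_ih(x_i)^2$. The space of polynomials of degree at most $m$ is $\Pol_m$. The entropy $H(\delta,\mathcal G)$ is the logarithm of the least number of $|\cdot|_\infty$-balls of radius $\delta$ that cover $\mathcal G$. Requiring the centers to lie in $\mathcal G$ changes $\delta$ by at most a factor $2$.

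\head{Definition} (solution classes). For an integer $\beta\ge0$, let $\F_\beta$ consist of the functions on $\Xi$ whose partial derivatives of orders $0,\dots,\beta$ are bounded by $1$, those of order $\beta$ being $1$-Lipschitz for the maximum norm. Let $\F_\infty=\bigcap_\beta\F_\beta$, and let $\F^a_\beta$ be the set of $f\in\F_\beta$ that do not depend on $x$. Then $\Y_\beta$ is the set of solutions on $[0,\alpha]$ of
\[
y'=f(x,y),\qquad |y(0)|\le C_0,\qquad f\in\F_\beta,
\]
and $\Y^a_\beta\subseteq\Y_\beta$ is obtained by taking $f\in\F^a_\beta$. Throughout, $s=\beta+1$, $r=\beta+2$ and $1/\infty=0$.

\begin{stmt}{Theorem 2.1.}
For finite $\beta$, all $y\in\Y_\beta$ and all $m\ge1$,
\begin{equation}\label{approx}
\dist(y,\Pol_{2m})\lesssim(4/m)^r+e^{-m/8}.
\end{equation}
Consequently, for $\beta\le\infty$ and $0<\delta\le1$, the least integer $m(\delta)$ such that every $y\in\Y_\beta$ lies within $\delta$ of $\Pol_{m(\delta)}$ satisfies $m(\delta)\lesssim\delta^{-1/r}+\log(1/\delta)$.
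\end{stmt}

Section A.1 contains the proof. Applying Jackson's inequality to the factorial bounds would put a factor $(r-1)!$ in front of $m^{-r}$. We avoid the high derivatives of $y$ altogether. At each point of the trajectory we replace $f$ by its Taylor polynomial and solve the resulting equation in complex time. Neighboring solutions nearly agree, which allows a contour of integration to be shifted. This is a discrete form of pseudoanalytic extension \cite{Dyn}.

\section{Sharp results for first order ODEs}

\subsection{What is known for standard smooth functions}

Kolmogorov and Tikhomirov \cite{KT} showed that functions with $r$ derivatives bounded by $1$ have entropy of order $\delta^{-1/r}$, with constants depending on $r$. They found the order $L^2$ for bounded analytic functions and $L^2/\log L$ for entire functions of finite order. For the standard class of degree $r$ and a random design, Zhu \cite{Zhu} obtains the minimax rate $\frac{\log n}{n\log\log n}$ when $n\le r^{2r+1}$, and $n^{-2r/(2r+1)}$ otherwise.

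The solution classes lie between these models. A member of $\F_\infty$ is entire, but its solutions can have complex singularities at a bounded distance. The issue is whether a single scalar equation produces enough such solutions to behave like an analytic class.

\subsection{Results for the solution classes}

\subsubsection{Matching bounds on covering numbers}

For a real polynomial $u=\sum u_{jk}x^jy^k$ define
\[
|u|_*=\sum|u_{jk}|,\qquad \|u\|=\sum(j+k)!\,|u_{jk}|.
\]
We use the submultiplicative norm $|\cdot|_*$ also for power series in $x$. All partial derivatives of $u$ are bounded on $\Xi$ by $e^{\overline C}\|u\|$. Hence $\|u\|\le c_*:=e^{-\overline C}/5$ implies $u\in\F_\infty$. For $\|f\|\le c_*$, let $y_f$ be the solution with $y_f(0)=0$. Its first order response to a perturbation $\theta$ of $f$ is the function $w=\Lambda_f\theta$ given by
\begin{equation}\label{lin}
w'=f_y(x,y_f)\,w+\theta(x,y_f),\qquad w(0)=0.
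\end{equation}

\begin{stmt}{Lemma 3.1 \textnormal{(nonautonomous ODE)}.}
For every large integer $d$ there are a polynomial $f$ with $\|f\|\le c_*/2$ and a $d$-dimensional space $\Theta$ of polynomials such that
\[
|\Lambda_f\theta|_\infty\ge e^{-Cd}\|\theta\|\qquad\text{for all }\theta\in\Theta.
\]
\end{stmt}

This lemma, proved in Section A.2, is what separates the two kinds of equations. Perturbing a constant $f$ by polynomials in one variable gives only $e^{-Cd\log d}$. To remove the logarithm we build a trajectory along which many monomials $x^iy^k$ of low degree are strongly independent.

We measure independence by a determinant of Taylor coefficients. Comte and Yomdin \cite{CY} study such Bautin determinants, and bound them below for random series by viewing them as polynomials in the coefficients. Here the series must solve an admissible equation. We achieve this by a sequence of small changes of variable, in the spirit of approximation by conjugation \cite{AK}.

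\begin{stmt}{Theorem 3.1.}
There is $\delta_0>0$, depending only on $C_0$ and $b$, such that for all $\beta\le\infty$ and $0<\delta\le\delta_0$, with $L=\log(1/\delta)$,
\begin{align*}
H(\delta,\Y_\beta^a)&\asymp(r\wedge L)\,\delta^{-1/r}+\frac{L^2}{\log L},&&\text{(autonomous ODE)}\\
H(\delta,\Y_\beta)&\asymp(r\wedge L)\,\delta^{-1/r}+L^2.&&\text{(nonautonomous ODE)}
\end{align*}
\end{stmt}

See Section A.3 for the proof.

\head{Remark.} Theorems 3.1 and 3.2 of \cite{ZM} assert a coefficient of $\delta^{-1/r}$ that is bounded in $\beta$. Our lower bound shows that the coefficient has order $r$, so those statements need correcting for large $\beta$. The cause is a count in \cite[Lemma A.1]{ZM}, which allows two values at each grid point for the whole vector of discretized derivatives, although each coordinate can take several values.

\subsubsection{Implications for noisy fitting}

\head{Problem setup.} In \eqref{model}, let the $x_i\in[0,\alpha]$ be fixed and the $\varepsilon_i$ independent $\mathcal N(0,\sigma^2)$. Put $N=n/\sigma^2$. The design is \emph{regular} if $x_i\in[(i-1)\alpha/n,\,i\alpha/n]$ for all $i$. For $\mathcal G=\Y^a_\beta$ or $\Y_\beta$, let $\hat y$ be a measurable minimizer of $\sum_i(Y_i-\tilde y(x_i))^2$ over $\tilde y\in\mathcal G$. It exists because $\mathcal G$ is compact. Define
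\[
\Risk(\mathcal G)=\inf_{\check y}\sup_{y\in\mathcal G}\mathbb E|\check y-y|_n^2,\qquad
\Risk_{LS}(\mathcal G)=\sup_{y\in\mathcal G}\mathbb E|\hat y-y|_n^2,
\]
where the infimum is over all estimators. For $r=\infty$ the exponent $2r/(2r+1)$ means $1$.

\begin{stmt}{Theorem 3.2.}
Let the design be regular and $16\le N\le n^2$. For all $\beta\le\infty$,
\begin{align*}
\text{(i)}\quad&\Risk(\Y^a_\beta)\asymp\Risk_{LS}(\Y^a_\beta)\asymp N^{-\frac{2r}{2r+1}}+\frac{\log N}{N\log\log N},&&\text{(autonomous ODE)}\\
\text{(ii)}\quad&\Risk(\Y_\beta)\asymp\Risk_{LS}(\Y_\beta)\asymp N^{-\frac{2r}{2r+1}}+\frac{\log N}{N}.&&\text{(nonautonomous ODE)}
\end{align*}
(iii) The upper bound in (ii) holds for every design and every $N\ge16$. It is also attained by unconstrained least squares over $\Pol_m$ for a suitable $m\lesssim N^{1/(2r+1)}+\log N$.
\end{stmt}

\begin{stmt}{Corollary 3.1.}
Consider a sequence of such problems with $\beta$ finite but varying and $N\to\infty$. The ratio of the minimax risk to $N^{-2r/(2r+1)}$ stays bounded if and only if, for some $c>0$ fixed along the sequence,
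\[
N\ge(cr)^{2r+1}\quad\text{(autonomous ODE)},\qquad N\ge(cr\log r)^{2r+1}\quad\text{(nonautonomous ODE)}.
\]
\end{stmt}

The proofs are in Sections A.4 and A.5. The condition $N\le n^2$ says only that $\sigma^2\ge1/n$.

\subsubsection*{Comparing with the earlier bounds}

For nonautonomous equations with very smooth $f$, the best bound offered by \cite[Theorem 3.3]{ZM} has order $N^{-1}(\log N/\log\log N)^2$. Part (ii) lowers it to $N^{-1}\log N$ and shows that no estimator does better. Part (iii) gives a linear estimator without the extra factor of order $\beta$ in the guarantee for kernel fitting \cite[Theorem 3.4]{ZM}.

For autonomous equations, the best upper bound stated in \cite{ZM} already has the order in (i). Its derivation uses the covering bounds discussed above, and it omits a factor $\sqrt{\log(1/t)}$ from $\int_0^t\sqrt{\log(1/\delta)}\,d\delta$. Part (i) gives an independent proof for regular designs, together with the lower bound, which \cite{ZM} does not provide.

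No analysis of the enclosing classes with factorial bounds can give Theorem 3.2. Once $N^{1/(2r+1)}$ is large, their minimax risk is at least $crN^{-2r/(2r+1)}$; see the remark after Lemma B.4.

\section{Conclusion}

For first order scalar equations, the entropy and the minimax risk are now known up to constants for all degrees of smoothness. Autonomous solutions are exactly as hard to recover as standard smooth functions, despite their factorial derivatives. Dependence on $x$ costs a factor $\log\log N$ when $f$ is very smooth. We have not optimized constants, and the one obtained in Lemma 3.1 is very large. We do not know whether the upper bound in Theorem 3.2(i) holds for every design.

\appendix
\part*{Supplementary materials}

From here on,
\[
\tau=N^{-1/2},\qquad \ell=\log N,\qquad \nu=N^{1/(2r+1)}.
\]
The rates in Theorem 3.2 are then $\tau^2(\nu+\ell/\log\ell)$ and $\tau^2(\nu+\ell)$. For finite $r$ we have $\tau\sqrt\nu=\nu^{-r}$. Under a regular design, a subinterval of $[0,\alpha]$ of length $h\ge4\alpha/n$ contains at least $nh/(2\alpha)$ design points.

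\section{Proofs of the main results}

\subsection{Theorem 2.1}

\textbf{Proof.} Let $y$ solve $y'=f(x,y)$ with $f\in\F_\beta$.

\head{Step 1: local models.} For $t\in[0,\alpha]$ put $P_t=(t,y(t))$, and let $T_t$ be the Taylor polynomial of $f$ of degree $\beta$ at $P_t$. For $w\in\mathbb C^2$ with $|w|_1:=|w_1|+|w_2|\le1$, both $|T_t(P_t+w)|$ and $|\partial_yT_t(P_t+w)|$ are at most $e$. By Picard's theorem in the complex domain,
\[
z_t'(\zeta)=T_t(\zeta,z_t(\zeta)),\qquad z_t(t)=y(t),
\]
has a holomorphic solution on $|\zeta-t|\le1/4$, with $|z_t(\zeta)-y(t)|\le3|\zeta-t|$.

\head{Step 2: neighboring models.} We claim that for $|t-t'|\le\eta\le1/8$ and $|\zeta-t|\le u\le1/8$,
\begin{equation}\label{neighbor}
|z_t(\zeta)-z_{t'}(\zeta)|\lesssim\eta\,\frac{(4u)^s}{s!}+\eta^2.
\end{equation}
The coordinates of $P_t$ and $P_{t'}$ differ by at most $\eta$. For a multi-index $p$ of order $k\le\beta$, Taylor's theorem therefore gives $|D^pf(P_t)-D^pT_{t'}(P_t)|\le(2\eta)^{s-k}/(s-k)!$. Expanding the polynomial $T_t-T_{t'}$ at $P_t$, we obtain for $|w|_1\le1$
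\begin{equation}\label{TT}
|(T_t-T_{t'})(P_t+w)|\le\sum_{k=0}^{\beta}\frac{(2\eta)^{s-k}}{(s-k)!}\frac{|w|_1^k}{k!}\le2\eta\frac{|w|_1^\beta}{\beta!}+C\eta^2.
\end{equation}
The functions $y$ and $z_{t'}$ agree to first order at $t'$, and their derivatives are $C$-Lipschitz between $t'$ and $t$. Hence $|z_t(t)-z_{t'}(t)|\lesssim\eta^2$. Over the segment from $t$ to $\zeta$, the graphs of $z_t$ and $z_{t'}$ stay within $|\cdot|_1$-distance $1$ of $P_{t'}$, where $|\partial_yT_{t'}|\le e$. At distance $v$ along the segment, \eqref{TT} applies on the graph of $z_t$ with $|w|_1\le4v$. Gronwall's inequality gives \eqref{neighbor}.

\head{Step 3: high frequencies.} Let $\chi(\xi)=\alpha(1+\cos\xi)/2$ and $g=y\circ\chi$. Note that $|\chi'|\le1$ for $|\operatorname{Im}\xi|\le1$. We show that every trigonometric polynomial $\psi(\xi)=\sum_{k\ge m}c_ke^{ik\xi}$ satisfies
\begin{equation}\label{high}
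\Big|\int_0^{2\pi}g\psi\Big|\lesssim\big((4/m)^r+e^{-m/8}\big)\int_0^{2\pi}|\psi|.
\end{equation}
Let $\eta=2\pi/J$ with $J$ a large integer. Put $\xi_j=j\eta$ and $G_j=z_{\chi(\xi_j)}\circ\chi$. The function $G_j$ is holomorphic and bounded by $\overline C+1$ on the rectangle $[\xi_j,\xi_{j+1}]+i[0,1/8]$. On its lower side, $G_j=g+O(\eta)$. Apply Cauchy's theorem to $G_j\psi$ on each rectangle and sum over a period. The two vertical sides at $\xi_j$ combine into an integral of $(G_j-G_{j-1})\psi$, to which \eqref{neighbor} applies. Thus
\[
\Big|\int_0^{2\pi}g\psi\Big|\lesssim\eta\int_0^{2\pi}|\psi|+\int_0^{2\pi}|\psi(\xi+\tfrac i8)|\,d\xi
+\int_0^{1/8}\Big(\frac{(4u)^s}{s!}+\eta\Big)\sum_{j=1}^{J}\eta\,|\psi(\xi_j+iu)|\,du.
\]
Let $J\to\infty$. The integral means of $\sum c_kz^{k-m}$ increase with $|z|$, so $\int|\psi(\xi+iu)|\,d\xi\le e^{-mu}\int|\psi|$. Since $\int_0^\infty u^se^{-mu}\,du=s!\,m^{-r}$, we obtain \eqref{high}.

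\head{Step 4: summation.} Let $S_m$ be the de la Vall\'ee Poussin operator. Its Fourier multiplier is $1$ for $|k|\le m$, is $0$ for $|k|\ge2m$, and is linear in between. With the Fej\'er kernel $\Phi_m(\xi)=\sum_{|k|<m}(1-|k|/m)e^{ik\xi}$, the kernel of $S_{2m}-S_m$ is $2\operatorname{Re}\psi$, where
\[
\psi=(e^{2im\xi}+\tfrac12e^{3im\xi})\Phi_m,\qquad\int_0^{2\pi}|\psi|\le3\pi.
\]
Applying \eqref{high} to translates of $\psi$ gives $\sup|S_{2m}g-S_mg|\lesssim(4/m)^r+e^{-m/8}$. Summing over $m,2m,4m,\dots$ gives the same bound for $\sup|g-S_mg|$. As $S_mg$ is even, it is a polynomial in $\chi$ of degree less than $2m$. This proves \eqref{approx}, and with it the bound on $m(\delta)$ for finite $\beta$. For $\beta=\infty$, use that bound for a finite $\beta\ge\log(1/\delta)$. $\square$

\subsection{Lemma 3.1}

\subsubsection*{Preliminary}

Let $\|f\|\le c_*$. Then $|f|_*,|f_y|_*\le1/5$, so the Picard map is a contraction of the unit ball of power series for $|\cdot|_*$. Together with \eqref{lin}, this gives
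\begin{equation}\label{wiener}
|y_f|_*\le1,\qquad|\Lambda_f\theta|_*\le|(\Lambda_f\theta)'|_*\le2\|\theta\|.
\end{equation}
Let $f,g$ be real polynomials, $M$ a positive integer and $A\ge1$. We call $(f,g,M)$ a \emph{stage with exponent $A$} if
\begin{gather*}
\|f\|\le\frac{c_*}2-\frac1M,\qquad\deg f\le M^{0.9},\qquad|g|_*\le1,\qquad\deg g\le M^{0.6},\\
g(x,y_f(x))=ax^M+O(x^{M+1})\quad\text{with }|a|\ge e^{-AM}.
\end{gather*}
We construct stages with $M\to\infty$ and bounded exponents. In Steps 1 and 2 we assume that $M$ exceeds a constant $M_0$, which does not depend on $A$.

\head{Proof. Step 1: a large determinant.} Let $(f,g,M)$ be a stage with exponent $A$. Let $K$ be an integer in $[M,M^4]$ and put $D=2MK$. For a power series $y$, let $J(y)$ be the $D\times D$ matrix whose column number $i+2Mk$ lists the coefficients of $1,x,\dots,x^{D-1}$ in $x^iy(x)^k$, for $0\le i<2M$ and $0\le k<K$. We claim that some polynomial $\tilde f$ satisfies
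\begin{equation}\label{det}
\|\tilde f-f\|\le\frac1{2M},\qquad\deg\tilde f\le5KM^{0.6},\qquad
|\det J(y_{\tilde f})|\ge e^{-(A+M^{-0.05})D^2/2}.
\end{equation}

Put $G=g^2$ and $v(x)=G(x,y_f(x))=a^2x^{2M}+\cdots$. We first find an equation that $y_f+\lambda v$ solves to order $D$. Define $\varphi_0=f$ and, for $1\le i<2K$,
\begin{equation}\label{rec}
\varphi_i=\mathbf 1_{\{i=1\}}(G_x+fG_y)-\sum_{l=1}^i\frac{G^l}{l!}\partial_y^l\varphi_{i-l}.
\end{equation}
Set $f_\lambda=\sum_{i<2K}\lambda^i\varphi_i$. If $g^j$ divides $\varphi_j$, then $g^{j+l}$ divides $G^l\partial_y^l\varphi_j$. By induction, $g^i$ divides $\varphi_i$ for all $i$. Taylor's formula and \eqref{rec} give the polynomial identity
\[
f_\lambda(x,y+\lambda G)-f-\lambda(G_x+fG_y)=\sum_{j<2K,\ j+l\ge2K}\lambda^{j+l}\frac{G^l}{l!}\partial_y^l\varphi_j,
\]
whose right side is divisible by $g^{2K}$. Substituting $y=y_f(x)$ yields
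\[
(y_f+\lambda v)'=f_\lambda(x,y_f+\lambda v)+O(x^D).
\]
An ODE determines the Taylor coefficients of its solution recursively, so $y_{f_\lambda}=y_f+\lambda v+O(x^D)$.

Next we bound $f_\lambda-f$. By induction,
\[
\deg\varphi_i\le M^{0.9}+2iM^{0.6}\le5KM^{0.6}\le\Delta:=M^5.
\]
We have $|G|_*\le1$, $|G_x+fG_y|_*\le\Delta$ and $|\partial_y^l\varphi_j/l!|_*\le\Delta^l|\varphi_j|_*$. Another induction in \eqref{rec} gives $|\varphi_i|_*\le(3\Delta)^i$. For $i\ge1$, therefore,
\[
\|\varphi_i\|\le\Delta^{3iM^{0.9}}(3\Delta)^i\le\exp(16\,iM^{0.9}\log M).
\]
Hence $\|f_\lambda-f\|\le1/(2M)$ whenever $|\lambda|\le\lambda_0:=2\exp(-M^{0.95})$.

Finally we choose $\lambda$. The function $\det J(y_{f_\lambda})=\det J(y_f+\lambda v)$ is a polynomial in $\lambda$ of degree at most $P=MK(K-1)$. Its coefficient of $\lambda^P$ is $\det J(v)$. The matrix $J(v)$ is triangular with diagonal entries $a^{2k}$, so this coefficient is $a^{2P}$. By Chebyshev's extremal property, some $\lambda\in[-\lambda_0,\lambda_0]$ satisfies
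\[
|\det J(y_{f_\lambda})|\ge a^{2P}(\lambda_0/2)^P\ge\exp\big(-P(2AM+M^{0.95})\big).
\]
Since $2MP\le D^2/2$, the choice $\tilde f=f_\lambda$ proves \eqref{det}.

\head{Step 2: the next stage.} Apply Step 1 with $K=M$, so that $D=2M^2$, and write $J=J(y_{\tilde f})$. By \eqref{wiener}, each column of $J$ has $l_1$-norm at most $1$. Number the rows from $0$. Let $b_m\sqrt D$ be the Euclidean distance from row $m$ to the span of the preceding rows. Then $0<b_m\le1$ and $\prod_m(b_m\sqrt D)=|\det J|$.

Take the component of row $m$ orthogonal to the preceding rows and scale it to length $D^{-1/2}$. Use it as the coefficient vector of a polynomial $g_m$ in the monomials $x^iy^k$. Then $|g_m|_*\le1$, $\deg g_m\le3M$, and
\[
g_m(x,y_{\tilde f}(x))=b_mx^m+O(x^{m+1}).
\]
We also have
\[
\sum_{m<D}\log\frac1{b_m}\le(A+M^{-0.05})\frac{D^2}2+\frac D2\log D,\qquad
\sum_{M^{1.9}\le m<D}m\ge(1-M^{-0.2})\frac{D^2}2.
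\]
The terms of the first sum are nonnegative. So some $m\in[M^{1.9},2M^2)$ has $b_m\ge e^{-A'm}$, where $A'=A(1+3M^{-0.05})$. Moreover $3M\le m^{0.6}$, $5M^{1.6}\le m^{0.9}$ and $1/m\le1/(2M)$. Hence $(\tilde f,g_m,m)$ is a stage with exponent $A'$.

\head{Step 3: iteration.} Fix an integer $q$ with $q^2>\max(M_0,4/c_*)$ and put $\kappa=c_*/(4\,q!)$. For $f=\kappa qx^{q-1}$ we have $y_f=\kappa x^q$. So $(f,y^q,q^2)$ is a stage with some finite exponent. Step 2 now produces stages whose orders satisfy $M_j^{1.9}\le M_{j+1}<2M_j^2$. The product $\prod_j(1+3M_j^{-0.05})$ converges, so their exponents are bounded by a constant.

\head{Step 4: the space $\Theta$.} Given a large $d$, take the last stage with $M^2\le d$. Then $d<4M^4$. Hence $K=\lceil d/M\rceil$ lies in $[M,M^4]$, and $2d\le D\le4d$. Apply Step 1 and rename $\tilde f$ as $f$, so that $\|f\|\le c_*/2$.

The singular values of $J=J(y_f)$ are at most $\sqrt D$, and their product is at least $e^{-CD^2}$. So the largest $D/2$ of them are all at least $e^{-Cd}$. Let $\Theta$ be spanned by the polynomials corresponding to the first $d$ right singular vectors. Their degrees are at most $3K$, and $\log(3K)!\lesssim K\log M\lesssim d$. Thus a polynomial $\theta\in\Theta$ with $\|\theta\|=1$ has a coefficient vector of Euclidean length at least $e^{-Cd}$. It follows that $\theta(x,y_f(x))$ has a Taylor coefficient of order less than $D$ and modulus at least $e^{-Cd}$.

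Let $w=\Lambda_f\theta$. By \eqref{lin} and $|f_y(x,y_f)|_*\le1$, some Taylor coefficient of $w$ of order at most $D$ has modulus at least $e^{-Cd}$. Cauchy's inequality gives $\max_{|x|=1/2}|w|\ge e^{-Cd}$. On the other hand, $|w|\le2$ on the unit disc by \eqref{wiener}. The two-constants theorem in the disc slit along $[0,\alpha/4]$ gives
\[
\max_{|x|=1/2}|w|\le2(|w|_\infty/2)^c,
\]
where $c>0$ is the minimum on $|x|=1/2$ of the harmonic measure of the slit. Therefore $|w|_\infty\ge e^{-Cd}$. $\square$

\subsection{Theorem 3.1}

\textbf{Proof. Upper bounds.} Take $J=\lceil\log_2(2/\delta)\rceil$. Theorem 2.1 and Lemma B.2 give
\begin{equation}\label{Hup}
H(\delta,\Y_\beta)\lesssim\sum_{j=0}^J(2^{j/r}+j)\lesssim(r\wedge L)\delta^{-1/r}+L^2.
\end{equation}
If $L>r^2$, then $\delta^{-1/r}\ge e^{\sqrt L}\gtrsim L^2$, and \eqref{Hup} also gives the bound for $\Y^a_\beta$.

Let $L\le r^2$. Then $\delta^{-1/s}=\delta^{-1/r}e^{L/(rs)}\le e^2\delta^{-1/r}$. Following \cite[Theorem 2.1]{ZM}, we cover the equations and the initial values. Gronwall's inequality gives $|y-\tilde y|_\infty\le e(|y(0)-\tilde y(0)|+|f-\tilde f|_\infty)$. By Lemmas B.1 and B.2,
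\[
H(\delta,\Y^a_\beta)\lesssim L+H(c\delta,\F^a_\beta)\lesssim(s\wedge L)\delta^{-1/s}+L^2/\log L,
\]
which is the required bound.

\head{Lower bounds.} Take $f=c_*/2$ and let $\Theta$ be the space of polynomials in $y$ of degree less than $d$, where $d\ge2$. Then $\Lambda_f\theta=\int_0^x\theta(c_*t/2)\,dt$. The coefficients of any $p\in\Pol_d$ are at most $C^d|p|_\infty$ in modulus. Hence
\begin{equation}\label{autlow}
|\Lambda_f\theta|_\infty\ge e^{-Cd\log d}\|\theta\|\qquad(\theta\in\Theta).
\end{equation}
Lemma B.5(i) with $d=\lfloor cL/\log L\rfloor$ gives $H(\delta,\Y^a_\infty)\gtrsim L^2/\log L$. Using Lemma 3.1 instead, with $d=\lfloor cL\rfloor$, gives $H(\delta,\Y_\infty)\gtrsim L^2$. These bounds pass to every $\beta$ by inclusion.

If $\delta^{-1/r}$ is large, Lemma B.4(i) supplies the remaining term for both classes. Otherwise that term is $O(L)$ and is absorbed. $\square$

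\subsection{Theorem 3.2}

\textbf{Proof. Claim (iii).} Put $\delta_j=4^{-j}\tau\sqrt\nu$ and $V_j=\Pol_{m(\delta_j)}$. By Theorem 2.1, $\dim V_j\lesssim2^j(\nu+\ell)$, and $\hat y-y$ is always within $2\delta_j$ of $V_j$. Lemma B.3 gives, for least squares over either class,
\begin{equation}\label{fourth}
\big(\mathbb E|\hat y-y|_n^4\big)^{1/2}\lesssim\tau^2(\nu+\ell).
\end{equation}
Least squares over $V_0$ has risk at most $\tau^2\dim V_0+\tau^2\nu\lesssim\tau^2(\nu+\ell)$.

\head{Upper bound in (i).} By \eqref{fourth} we may assume that $N$ is large and $\nu<\ell$. Then $2r+1>\ell/\log\ell$. In particular $\beta\ge30$, and
\[
\tau^{-1/r}\le\tau^{-1/s}=\nu^{1+3/(2s)}\le\nu\,\ell^{3/(2s)}\lesssim\nu.
\]
By Lemma B.1 there is $K\asymp\nu+\ell/\log\ell$ such that $1/K!\le\tau$ and each member of $\F^a_\beta$ is within $\tau$ of $\Pol_K$. Let $y'=f(y)$ be the true equation, put $a(x)=f'(y(x))$, and define the linear space
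\[
V_0=\Pol_K+\{v:\ v'=av+q(y)\text{ for some }q\in\Pol_K\}.
\]
Its dimension is at most $2K+3$. Let $\tilde y\in\Y^a_\beta$ solve $\tilde y'=\tilde f(\tilde y)$, and put $w=\tilde y-y$. We claim that
\begin{equation}\label{local}
|w|_n\le\tau\ell\quad\Longrightarrow\quad\dist(w,V_0)\lesssim\tau.
\end{equation}

We first bound $w,w',w''$. Differentiating the equations shows that $|w^{(30)}|_\infty\lesssim1$. Let $h=\tau^{1/30}$, and divide any interval $I\subseteq[0,\alpha]$ of length $h$ into $60$ equal parts. Since $n\ge1/\tau$, each part contains at least $cnh$ design points. At one of them, $|w|\lesssim h^{-1/2}|w|_n$. Interpolate $w$ by a polynomial of degree $29$ at such points, chosen in alternate parts. Lagrange's formula and Rolle's theorem give, for $j\le2$,
\[
\sup_I|w^{(j)}|\lesssim h^{-5/2}\tau\ell+h^{28}.
\]
Hence $|w^{(j)}|_\infty\le\tau^{0.9}$ for $j\le2$. Note also that $y''=ay'$, so $|y'|$ varies by at most a factor $e$ on $[0,\alpha]$. The same holds for $|\tilde y'|$.

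Suppose that $|y'(0)|\ge\tau^{1/2}$. Then $|\tilde y'|\gtrsim\tau^{1/2}$ on $[0,\alpha]$, and
\[
\tilde f'(\tilde y)-a=\frac{\tilde y''-a\tilde y'}{\tilde y'}=\frac{w''-aw'}{\tilde y'}=O(\tau^{0.4}).
\]
Consequently
\[
w'-aw-(\tilde f-f)(y)=\tilde f(\tilde y)-\tilde f(y)-aw=(\tilde f'(\tilde y)-a)w+O(w^2)=O(\tau^{1.3}).
\]
Choose $q\in\Pol_K$ within $2\tau$ of $\tilde f-f$. Solve $v'=av+q(y)$ with $v(0)=w(0)$. Gronwall's inequality gives $|w-v|_\infty\lesssim\tau$.

Suppose instead that $|y'(0)|<\tau^{1/2}$. Then $u=y-y(0)$ is $O(\tau^{1/2})$, so $u'=y'(0)+a(0)u+O(\tau)$. Thus $u=y'(0)\int_0^xe^{a(0)t}dt+O(\tau)$. Since $1/K!\le\tau$, we get $\dist(y,\Pol_K)\lesssim\tau$. The same argument applies to $\tilde y$, because $|\tilde y'(0)|\le2\tau^{1/2}$. This proves \eqref{local}.

For $j\ge1$ let $V_j=V_0+\Pol_{m(4^{-j}\tau)}$, which has dimension $O(2^j\ell)$. On the event $|\hat y-y|_n\le\tau\ell$, Lemma B.3 applies with $e_j=C4^{-j}\tau$. On its complement we use \eqref{fourth}. Altogether,
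\[
\mathbb E|\hat y-y|_n^2\lesssim\tau^2K+\tau^2\sqrt\ell+\frac{\mathbb E|\hat y-y|_n^4}{\tau^2\ell^2}\lesssim\tau^2K.
\]

\head{Lower bounds.} For bounded $N$, testing between the constant solutions $0$ and $C_0\wedge\tau$ gives a risk bounded below by a constant. Let $N$ be large. Lemma B.5(ii) and \eqref{autlow}, with $d=\lfloor c\ell/\log\ell\rfloor$, give $\Risk(\Y^a_\infty)\gtrsim\tau^2\ell/\log\ell$. Lemmas B.5(ii) and 3.1, with $d=\lfloor c\ell\rfloor$, give $\Risk(\Y_\infty)\gtrsim\tau^2\ell$. Both bounds pass to every $\beta$. The term $\tau^2\nu$ comes from Lemma B.4(ii) if $\nu$ is large, and is absorbed otherwise. $\square$

\subsection{Corollary 3.1}

\textbf{Proof.} Here the constants may depend on the sequence. We use $\ell=(2r+1)\log\nu\to\infty$.

In the autonomous case the ratio is bounded exactly when $\ell/\log\ell=O(\nu)$. This is equivalent to $\ell=O(\nu\log\nu)$, that is, to $r=O(\nu)$.

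In the nonautonomous case the condition is $\ell=O(\nu)$. If it holds, then $\nu\to\infty$ and $\nu\gtrsim r\log\nu$. So eventually $\nu\ge r$, and then $\nu\gtrsim r\log r$. Conversely, let $\nu\gtrsim r\log r$. If $\nu\le r^2$, then $\ell\lesssim r\log r\lesssim\nu$. If $\nu>r^2$, then $\ell\lesssim\sqrt\nu\log\nu\lesssim\nu$. $\square$

\section{Supporting lemmas}

\begin{stmt}{Lemma B.1.}
Let $0<\delta\le1$ and $L=\log(1/\delta)$. There is $m\lesssim\delta^{-1/s}+L/\log(e+L)$ such that every $f\in\F^a_\beta$ is within $\delta$ of $\Pol_m$ on $[-\overline C,\overline C]$.
\end{stmt}
\noindent\textbf{Proof.} Put $A=\pi\overline C/2$. Jackson's inequality \cite[Chapter 4]{Che} states that if $f^{(k-1)}$ is $1$-Lipschitz and $k\le m$, then $\dist(f,\Pol_m)\le A^k(m+1-k)!/(m+1)!$. The right side is at most $(eA/m)^k$. Take $k=s\wedge m$, and let $m$ be a large multiple of the stated expression. $\square$

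\medskip
The next lemma is a standard passage from approximation to entropy; see Lorentz \cite{Lor}.

\begin{stmt}{Lemma B.2.}
Let $\mathcal G$ be a class of functions on an interval, bounded by $C$. Suppose each member is within $2^{-j}$ of $\Pol_{m_j}$, where $m_0\le m_1\le\cdots$. Then $H(2^{1-J},\mathcal G)\lesssim\sum_{j\le J}(m_j+1)$.
\end{stmt}
\noindent\textbf{Proof.} We construct $2^{1-j}$-covers with centers in $\Pol_{m_j}$. For $j=0$, a volume comparison gives one of size $C^{m_0+1}$. Let $q$ be a center at level $j-1$, and let $g\in\mathcal G$ lie in its ball. The approximant of $g$ in $\Pol_{m_j}$ is within $5\cdot2^{-j}$ of $q$. That ball in $\Pol_{m_j}$ is covered by $11^{m_j+1}$ balls of radius $2^{-j}$. $\square$

\begin{stmt}{Lemma B.3.}
Let $V_0\subseteq V_1\subseteq\cdots$ be fixed spaces of functions with finite dimensions $d_j$, and let $e_j\to0$. Let $\hat y$ be a least squares estimator over a class containing $y$. There is a random variable $Q$ with
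\[
(\mathbb EQ^2)^{1/2}\lesssim\tau^2d_0+\tau\sum_{j\ge0}e_j\sqrt{d_{j+1}}
\]
such that $|\hat y-y|_n^2\le Q$ whenever $\dist(\hat y-y,V_j)\le e_j$ for all $j$.
\end{stmt}
\noindent\textbf{Proof.} Identify functions with their values on the design. Let $\Pi_j$ be the orthogonal projection onto $V_j$, and let $w=\hat y-y$. Under the stated condition, $w=\Pi_0w+\sum_j(\Pi_{j+1}-\Pi_j)w$, and the $j$th summand has norm at most $e_j$. The definition of $\hat y$ gives
\[
|w|_n^2\le2\langle\varepsilon,w\rangle_n\le2|\Pi_0\varepsilon|_n|w|_n+2\sum_je_j|\Pi_{j+1}\varepsilon|_n.
\]
Take $Q=4|\Pi_0\varepsilon|_n^2+4\sum_je_j|\Pi_{j+1}\varepsilon|_n$ and use $\mathbb E|\Pi_j\varepsilon|_n^4\le3\tau^4d_j^2$. $\square$

\medskip
For the risk bounds below we assume a regular design and $N\le n^2$. The Kullback--Leibler divergence between the laws of the data under $y$ and $\tilde y$ is $|y-\tilde y|_n^2/(2\tau^2)$. Fano's inequality \cite[Chapter 2]{Tsy} therefore takes the following form. If a class contains $\mathcal M\ge4$ functions whose mutual $|\cdot|_n$-distances lie between $\rho$ and $\tau\sqrt{(\log\mathcal M)/2}$, then its minimax risk is at least $\rho^2/16$.

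\begin{stmt}{Lemma B.4.}
Let $\beta$ be finite. (i) If $\delta^{-1/r}$ is large, then $H(\delta,\Y^a_\beta)\gtrsim r\delta^{-1/r}$. (ii) If $\nu$ is large, then $\Risk(\Y^a_\beta)\gtrsim\tau^2\nu$.
\end{stmt}
\noindent\textbf{Proof.} For $K\ge2$ put $t_j=(j-\frac12)\alpha/K$ and $\Omega=2\pi K/\alpha$. For $\omega\in[-1,1]^K$ define
\[
u_\omega(x)=\sum_{j=1}^K\omega_j\left(\frac{\sin(K\pi(x-t_j)/\alpha)}{K\sin(\pi(x-t_j)/\alpha)}\right)^2.
\]
These translated Fej\'er kernels sum to $1$. So $|u_\omega|\le1$ on $\mathbb R$, and $u_\omega(t_j)=\omega_j$. Bernstein's inequality gives $|u_\omega^{(k)}|\le\Omega^k$.

Let $B=\max(8,1/C_0)$ and $0<\rho\le(B\Omega)^{-r}$. Then $f_\omega(y)=\frac12+\rho u_\omega'(2y)$ belongs to $\F^a_\beta$. Let $y_\omega=x/2+w$ be its solution with initial value $\rho u_\omega(0)$. Since $w'=\rho u_\omega'(x+2w)$, we have $|w-\rho u_\omega|_\infty\le2\rho\Omega^2|w|_\infty\le2\cdot8^{-r}|w|_\infty$. Hence $|w|_\infty\le2\rho$ and
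\begin{equation}\label{cube}
|y_\omega-x/2-\rho u_\omega|_\infty\le4\cdot8^{-r}\rho.
\end{equation}

(i) Take $K=\lfloor\alpha\delta^{-1/r}/(4\pi B)\rfloor$ and $\rho=2^r\delta$. The error in \eqref{cube} is at most $\delta/4$. Let each $\omega_j$ range over a grid of spacing $3\cdot2^{-r}$ in $[-1,1]$, which has at least $2^{r/2}$ points. The resulting solutions are more than $2\delta$ apart, and there are at least $2^{rK/2}$ of them.

(ii) Take $K=\lfloor\alpha\nu/(2\pi B)\rfloor$ and $\rho=\tau\sqrt K/15\le\nu^{-r}\le(B\Omega)^{-r}$. The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} provides at least $2^{K/8}$ vectors in $\{\pm1\}^K$ at mutual Hamming distance at least $K/8$. If $\omega_j\ne\omega'_j$, then $|y_\omega-y_{\omega'}|\ge\rho/2$ within distance $1/(2\Omega)$ of $t_j$, by \eqref{cube}. These intervals are disjoint. Each contains at least $cn/K$ design points, because $K\le n^{2/5}$. Thus $c\rho\le|y_\omega-y_{\omega'}|_n\le3\rho$, and Fano's inequality applies. $\square$

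\head{Remark.} Let $\nu$ be large, and choose $K\asymp r\nu$ with $r\le\Omega\le r\nu/(4e)$. Then $\rho=\tau\sqrt K/15\le(r-1)!\,\Omega^{-r}$. So the functions $h=\rho u_\omega$ satisfy $|h|\le\overline C$ and $|h^{(k)}|\le(k-1)!$ for $1\le k\le r$. The ratio $n/K$ is still large, since $r\le\ell$. The argument for (ii) then shows that the class defined by these factorial bounds has minimax risk at least $cr\tau^2\nu$.

\begin{stmt}{Lemma B.5.}
Let $\|f\|\le c_*/2$ and $\Gamma\ge0$. Let $\Theta$ be a $d$-dimensional space of polynomials on which $|\Lambda_f\theta|_\infty\ge e^{-\Gamma}\|\theta\|$. Put $\mathcal Z=\{y_{f+\theta}:\theta\in\Theta,\ \|\theta\|\le c_*/2\}$. This is a subset of $\Y_\infty$, and of $\Y^a_\infty$ if $f$ and the members of $\Theta$ do not depend on $x$.

(i) If $\delta$ is small and $\Gamma\le L/12$, where $L=\log(1/\delta)$, then $H(\delta,\mathcal Z)\gtrsim dL$.

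(ii) If $N$ is large, $\Gamma\le\ell/8$ and $2\le d\le\ell$, then $\Risk(\mathcal Z)\gtrsim\tau^2d$.
\end{stmt}
\noindent\textbf{Proof.} By Gronwall's inequality, $y_{f+\theta}-y_f=O(\|\theta\|)$. By Taylor's theorem, this difference solves \eqref{lin} up to an error $O(\|\theta\|^2)$. A second use of Gronwall's inequality gives
\begin{equation}\label{quad}
|y_{f+\theta}-y_f-\Lambda_f\theta|_\infty\lesssim\|\theta\|^2.
\end{equation}

(i) The $|\cdot|_\infty$-ball of radius $\delta^{3/4}$ in $\Lambda_f\Theta$ contains at least $(\delta^{-1/4}/5)^d$ points that are $5\delta$ apart. Their preimages satisfy $\|\theta\|\le\delta^{2/3}$, so the error in \eqref{quad} is at most $\delta$. The corresponding solutions are $3\delta$ apart.

(ii) Let $\|\theta\|=1$ and $w=\Lambda_f\theta$. We have $w(0)=0$, and $|w'|\le2$ by \eqref{wiener}. So $|w|\ge e^{-\Gamma}/2$ on a subinterval of $[0,\alpha]$ of length $e^{-\Gamma}/4$. Since $n\ge N^{1/2}$, it contains at least $cne^{-\Gamma}$ design points. Hence, on $\Theta$,
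\[
|\Lambda_f\theta|_n\gtrsim e^{-3\Gamma/2}\|\theta\|\ge\tau^{3/8}\|\theta\|.
\]
The $|\cdot|_n$-ball of radius $\rho=\tau\sqrt d/6$ in $\Lambda_f\Theta$ contains $2^d$ points that are $\rho/2$ apart. Their preimages satisfy $\|\theta\|\lesssim\tau^{5/8}\sqrt d$. The error in \eqref{quad} is then $O(\tau^{5/4}\ell)$, which is at most $\rho/8$. The solutions have mutual distances in $[\rho/4,3\rho]$, and Fano's inequality completes the proof. $\square$

\end{document}
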